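\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\hgt}{\operatorname{ht}}

\title{Under random missing data, NJst and ASTRID fail on almost all large Yule trees and can resolve a radiation arbitrarily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
NJst and ASTRID estimate a species tree from average internode distances in gene trees.
Rhodes, Nute and Warnow gave a six-taxon species tree on which both methods are statistically inconsistent under the multi-species coalescent when each taxon is deleted from each gene independently with probability $q$.
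We determine how common and how severe this failure is, given unlimited true gene trees and with ASTRID's balanced minimum evolution problem solved exactly.
On a large Yule species tree with speciation rate $\lambda$ per coalescent unit, with probability tending to one, both methods miss a fraction $\Theta(\lambda q^2+\lambda^2q)$ of the branches, where the constants are uniform for $\lambda$ bounded and $q$ bounded away from $1$.
We also show that for every $q\in(0,1)$, any resolution of a rapid radiation can imitate any other.
Given two binary backbones on $k$ clades, each a balanced tree on $2^k$ taxa, there are branch lengths on the first for which the limiting distance matrix is exactly additive on the second.
\end{abstract}

\section{Introduction}

The gene trees of a set of species disagree with one another, and incomplete lineage sorting (ILS) is one of the main causes \cite{maddison}.
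Summary methods address this by combining gene trees into a species tree, and are judged in part by whether they are statistically consistent under the multi-species coalescent (MSC) \cite{kingman,rannala}.
Two of the fastest, NJst \cite{njst} and ASTRID \cite{astrid}, use only the average number of nodes separating each pair of species.
On complete gene trees this average converges to an additive matrix for the species tree, and both methods are consistent \cite{kreidl,adr}.

Real gene trees are often incomplete.
Nute {\em et al.}\ \cite{nute} studied the model $M_{iid}$, in which each taxon is deleted from each gene independently with probability $q$, and under which ASTRAL \cite{astral} remains consistent.
Rhodes, Nute and Warnow \cite{rnw} then showed that NJst and ASTRID do not, by exhibiting a species tree whose limiting matrix is additive on another topology.
Other distance-based methods, such as Quartet Distance Consensus \cite{qdc} and Asteroid \cite{asteroid}, are designed to tolerate missing taxa.

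The example of \cite{rnw} has six taxa, extreme branch lengths, and one wrong branch, while in simulations ASTRID performs well with missing data \cite{molloy}.
The authors of \cite{rnw} therefore closed by asking how much missing data matters more generally.
We answer two precise forms of this question: how large is the limiting error on a typical species tree, and which wrong trees can arise?

For the first, we take the species tree to be a large Yule tree with speciation rate $\lambda$ per coalescent unit, so that $\lambda$ measures the level of ILS.
Theorem \ref{thm:yule} shows that with probability tending to one both methods converge to wrong trees, and that the fraction of branches they miss has order
$$\lambda q^2+\lambda^2q,$$
for $\lambda$ bounded and $q$ bounded away from $1$.
The first term comes from the mechanism of \cite{rnw}, which needs two deletions in the same gene.
The second comes from a different mechanism that needs only one, and dominates when $q<\lambda$.
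For the second question, Theorem \ref{thm:any} shows that if the backbone joining $k$ suitable clades is short enough, then the branch lengths {\em inside} the clades can make the limiting matrix exactly additive on any prescribed backbone.
Throughout, gene trees are known without error, and ASTRID solves its optimization problem exactly.

Several of our tools have precedents.
The exchangeability argument in Lemma \ref{lem:quartet} is the standard one behind consistency for complete data.
Lemma \ref{lem:split} is a variant of the safety radius theorems of \cite{atteson,mlp,bm}, with weaker constants but with hypotheses on only one split.
Counting small clades of a random tree is the fringe method of \cite{aldous}, and Theorem \ref{thm:any} is in the spirit of the mimicking theorem of \cite{matsen} for mixtures of sequence models.

\section{The limiting matrix}

Let $\sigma$ be a rooted binary species tree on a set $X$ of $n\ge4$ taxa, with edge lengths in coalescent units and one sample per taxon.
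Each gene tree is drawn from the MSC, and each taxon is then retained independently with probability $p=1-q\in(0,1)$.
The internode distance of $a$ and $b$ is the number of internal nodes between them in the unrooted tree on the retained taxa.
Its average over the genes containing $a$ and $b$ converges almost surely to its conditional expectation given that both are retained, which we call $D(a,b)$.
(The matrix in \cite{rnw} is $p^2D$.)

NJst applies neighbor joining (NJ) \cite{nj} to the average matrix.
While there are $\nu\ge4$ nodes, NJ joins a pair minimizing
$$Q(i,j)=(\nu-2)D(i,j)-\sum_{l\ne i}D(i,l)-\sum_{l\ne j}D(j,l)$$
and replaces its two rows by their average.
ASTRID seeks, using FastME \cite{fastme}, a binary tree of least balanced minimum evolution (BME) length.
Twice this length is the mean length of the tour that visits the leaves in the circular order of a uniformly random planar embedding of the tree \cite{semple}.
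Neither method is affected by adding terms $h_x+h_y$ to the entries $D(x,y)$, which is why our update rule for NJ is equivalent to the usual one.

A {\em limit tree} is a tree that NJ returns on $D$ for some way of breaking ties, or a tree of least BME length for $D$.
These are closed conditions on the matrix, and there are finitely many trees.
So almost surely NJst and ASTRID return only limit trees once there are enough genes.
A limit tree {\em loses} an edge of $\sigma$ if it does not display the split of that edge.

\subsection{Four-point sums}

Fix a set $F$ of four taxa.
For a pairing $m=ab|cd$ of $F$, with $m',m''$ the other two pairings, put
$$S(m)=D(a,b)+D(c,d),\qquad W(m)=\tfrac12\big(S(m')+S(m'')\big)-S(m).$$
Let $\cG$ be the unrooted gene tree on $F$ together with the retained taxa.
It displays one pairing, whose two paths are connected by a {\em central path} of $J\ge1$ edges.
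Let $I_m$ be the indicator that this pairing is $m$, and let $\omega_m=(3I_m-1)/2$.

Call a taxon of $F$ {\em exposed} if it is adjacent in $\cG$ to an end of the central path, and let $N_1$ be the number of exposed taxa.
If $J=1$, let $N_2$ be the number of pairs of the displayed pairing that have both members exposed; otherwise let $N_2=0$.
Set
$$Y=qN_1-q^2N_2 .$$
Then $0\le Y\le4q$.
Also $2J-Y\ge2p^2$, because $Y\le2(2q-q^2)$ when $J=1$ and $2J-Y\ge4p$ when $J\ge2$.

\begin{lem}\label{lem:quartet}
Suppose the unrooted species tree displays $m$ with a central path of length $t$.
Then there is an event $\cC$ of probability $1-e^{-t}$ such that
\begin{equation}\label{eq:W}
W(m)=2\EE[J;\cC]-\EE[Y\omega_m],\qquad W(m')=-\EE[J;\cC]-\EE[Y\omega_{m'}].
\end{equation}
Moreover,
\begin{equation}\label{eq:S}
\begin{aligned}
|S(m')-S(m'')|&\le\tfrac43qe^{-t},\\
S(m')-S(m)&\ge2p^2(1-e^{-t})-\tfrac43qe^{-t}.
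\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Let $\mu=ab|cd$ be any pairing of $F$.
The sum of the internode distances of $a,b$ and of $c,d$ in $\cG$ equals $-2JI_\mu$ plus a term that does not depend on $\mu$.
To obtain $D(a,b)$ we must still delete each of $c,d$ with probability $q$.
A node of the path from $a$ to $b$ then disappears with probability $q$ if the subtree hanging from it is $c$ alone or $d$ alone, with probability $q^2$ if it is the cherry $\{c,d\}$, and otherwise never.
The same holds with the two pairs exchanged.
On the two paths together there are $N_1(1-I_\mu)$ nodes of the first kind and $N_2I_\mu$ of the second.
Hence, for a number $S_0$ independent of $\mu$,
\begin{equation}\label{eq:exact}
S(\mu)=S_0-\EE[(2J-Y)I_\mu].
\end{equation}

Let $v$ be the lowest node of $\sigma$ with at least three descendants in $F$, and let $\cC$ be the event that two taxa of $F$ coalesce below $v$.
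Whether $\sigma$ restricted to $F$ is a caterpillar or is balanced, $\PP(\cC)=1-e^{-t}$, and $I_m=1$ on $\cC$.
Off $\cC$, three fixed taxa of $F$ reach $v$ in distinct lineages, none containing the fourth.
Permuting these three lineages preserves the distribution of the gene tree, preserves $J$, and permutes the pairings transitively.
So $\EE[JI_\mu;\cC^c]$ does not depend on $\mu$, and $\EE[I_\mu;\cC^c]=e^{-t}/3$.
Substituting in \eqref{eq:exact} gives \eqref{eq:W}, and the bounds on $Y$ and $2J-Y$ give \eqref{eq:S}.
\end{proof}

\subsection{Two local properties of NJ and BME}

The next two lemmas hold for any symmetric matrix $D$.

\begin{lem}\label{lem:split}
Let $A|B$ be a bipartition of $X$ with $|A|,|B|\ge2$, and let $\eta\ge0$.
Suppose that for all distinct $a,a'\in A$ and distinct $b,b'\in B$,
$$|S(ab|a'b')-S(ab'|a'b)|\le\eta,\qquad S(ab|a'b')-S(aa'|bb')>12\eta .$$
Then every limit tree displays $A|B$.
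\end{lem}

\begin{proof}
Fix $a_0\in A$ and $b_0\in B$.
By adding terms $h_x+h_y$ we may assume $D(a,b_0)=D(a_0,b)=0$ for all $a\in A$, $b\in B$.
Then $|D(a,b)|\le\eta$ across the split, and so $D(a,a')+D(b,b')<-10\eta$.
By adding a constant to $h$ on $A$ and subtracting it on $B$, we may also assume $D\le-w$ within each side, for some $w>5\eta$.

Consider NJ.
Joins within a side preserve these bounds.
Suppose the sides currently have $\alpha$ and $\beta$ nodes, where $2\le\alpha\le\beta$ and $\nu=\alpha+\beta$.
A pair from opposite sides has
$$Q\ge(\nu-2)(w-\eta)-\nu\eta\ge(\nu-2)(w-3\eta)>2(\nu-2)\eta .$$
If $z<0$ is the mean distance within the side of size $\alpha$, the mean of $Q$ over pairs in that side is at most $(\beta-\alpha)z+2\beta\eta\le2(\nu-2)\eta$.
So NJ joins only within sides until one side is a single node, and its output displays $A|B$.

Now let $T$ be a binary tree not displaying $A|B$.
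Let $T'$ be the tree that displays $A|B$ and agrees with $T$ on $A\cup\{b_0\}$ and on $B\cup\{a_0\}$.
Consider a tour made of $r$ maximal runs in $A$ and $r$ in $B$.
Its length is the sum of the lengths of the induced tours on $A$ and on $B$, plus $2r$ distances across the split, minus, for each of the $2r$ runs, the distance between the two taxa flanking that run.
The induced tours, and the terms for the runs containing $a_0$ and $b_0$, have the same means for $T$ as for $T'$.
For $T'$ we always have $r=1$.
For $T$ the mean $\bar r$ of $r$ is at least $3/2$, since $T$ displays some quartet $ab|a'b'$, whose taxa alternate between $A$ and $B$ in half of the embeddings.
So the mean tour length of $T$ exceeds that of $T'$ by at least $(2\bar r-2)w-(2\bar r+2)\eta\ge w-5\eta>0$.
\end{proof}

\begin{lem}\label{lem:blocks}
Let $A_1,A_2,A_3,A_4$ be a partition of $X$ into nonempty blocks. Suppose that:
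\begin{enumerate}
\item[(i)] $W(a_1a_2|a_3a_4)<0$ for all choices of $a_i\in A_i$;
\item[(ii)] if $|A_3|,|A_4|\ge2$, then $W(yy'|a_1a_2)\ge0$ whenever $a_1\in A_1$, $a_2\in A_2$, and $y\ne y'$ both lie in $A_3$ or both lie in $A_4$; and the same holds with $A_1,A_2$ and $A_3,A_4$ exchanged.
\end{enumerate}
Then no limit tree displays $A_1\cup A_2|A_3\cup A_4$ together with all four splits $A_i|X\setminus A_i$.
\end{lem}

\begin{proof}
Suppose $T$ displays the five splits.
In a random embedding of $T$, the first and last leaves of the block $A_i$ have the same distribution, and different blocks are independent.
Let $\bar S_1,\bar S_2,\bar S_3$ be the three four-point sums averaged under these distributions, with $\bar S_1$ belonging to $a_1a_2|a_3a_4$.
The three trees obtained by rearranging the four subtrees have mean tour lengths equal to a common constant plus $\bar S_1/2$, $\bar S_2/2$ and $\bar S_3/2$ (compare \cite{desper}).
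By (i), $T$ is not the shortest.

Now suppose $T$ is returned by NJ, and consider the first join of two nodes from different blocks.
The resulting cluster is one side of a split of $T$.
Compatibility with the five splits forces the two nodes to be whole blocks on the same side, say $A_1$ and $A_2$.
Let $A_3$ and $A_4$ currently consist of $\alpha\le\beta$ nodes.
The inequalities in (i) and (ii) pass to the current nodes by averaging.
After adding terms $h$ constant on each block, we may write the mean distances between blocks as
$$\bar D_{12}=\bar D_{34}=x,\qquad \bar D_{13}=\bar D_{24}=y,\qquad \bar D_{14}=\bar D_{23}=-y .$$
By (i), $x>0$, so $Q(A_1,A_2)=(\alpha+\beta-2)x\ge0$.
If $\alpha=1$, the average of $Q(A_1,A_3)$ and $Q(A_2,A_3)$ is $-(\beta+1)x<0$.
If $\alpha\ge2$, then by (ii) the mean distance $z$ within $A_3$ is at most $-x$, and the mean of $Q$ over pairs in $A_3$ is $(\beta-\alpha+2)z-2\beta x<0$.
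In both cases $(A_1,A_2)$ does not minimize $Q$, a contradiction.
\end{proof}

\section{The error on a Yule tree}

Start with one species, and let each species split in two at rate $\lambda$, with time in coalescent units.
Let $\sigma$ be the species tree at time $\tau$, rooted at the first split.
Its number of leaves $n$ is geometric with mean $e^{\lambda\tau}$, and $ne^{-\lambda\tau}$ converges almost surely to an exponential variable of mean $1$.

\begin{thm}\label{thm:yule}
For any $\lambda_0<\infty$ and $q_0<1$ there are constants $0<c<C$ with the following property.
If $0<\lambda\le\lambda_0$ and $0<q\le q_0$, then with probability tending to $1$ as $\tau\to\infty$, the number of edges lost by every limit tree lies between
$$c\,(\lambda q^2+\lambda^2q)\,n\qquad\text{and}\qquad C\,(\lambda q^2+\lambda^2q)\,n .$$
\end{thm}

We first give conditions, valid on any species tree, under which edges are kept or lost.
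We then count how often these conditions hold.

\subsection{Edges that are kept}

We use the standard fact that, whatever number of lineages enters an edge of length $t$, two or more leave it with probability at most $3e^{-t}$.
Indeed, $(K-1)/(K+1)$ is an eigenfunction with eigenvalue $-1$ for the number $K$ of lineages, and it lies in $[1/3,1)$ when $K\ge2$.

\begin{prop}\label{prop:kept}
Let $f$ be an internal edge of a species tree, of length $t$.
No limit tree loses $f$ if either
\begin{enumerate}
\item[(a)] $e^t>1+9q/p^2$, or
\item[(b)] $q\le1/20$, $f$ is not incident to the root, and $1-e^{-t}>4q^2+48qe^{-t'}$, where $t'$ is the least length of an internal edge adjacent to $f$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Every quartet with two taxa on each side of $f$ has a central path of length at least $t$.
By \eqref{eq:S}, Lemma \ref{lem:split} applies with $\eta=\frac43qe^{-t}$ as soon as $p^2(e^t-1)>26q/3$.

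(b) Put $\theta=1-e^{-t}$.
If some adjacent internal edge fails (a), then $e^{-t'}\ge2/3$, so $\theta>32q$ and $f$ itself satisfies (a).
Otherwise every limit tree displays the splits of the four edges adjacent to $f$.
It remains to exclude the two wrong resolutions of the four blocks they define, which we do with Lemma \ref{lem:blocks}.
Its condition (ii) follows from \eqref{eq:S}, since the adjacent internal edges satisfy (a).

For condition (i), choose one taxon in each block.
Three of the blocks are clades.
Let $\cE$ be the event that one lineage leaves the edge above each of these clades, that the two lineages entering $f$ do not coalesce in $f$, and that all three coalesce in the edge above $f$.
Then $\PP(\cE^c)\le\theta+12e^{-t'}$.
On $\cE$, the pair that coalesces first is uniform given the rest of the gene tree, and this choice does not affect $N_1$.
So $\EE[N_1\omega_{m'};\cE]=0$ for a wrong pairing $m'$.
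Since $J\ge1$, $-N_1\omega_{m'}\le2$ and $N_2\omega_{m'}\le2$, equation \eqref{eq:W} gives
\[
W(m')\le-\theta+2q(\theta+12e^{-t'})+2q^2<0.\qedhere
\]
\end{proof}

\subsection{Edges that are lost}

Write $|u|$ for the number of taxa below a node $u$.
For a clade $V$ with root $v$, define
$$\Lambda(V)=\sum_u e^{-\operatorname{dist}(v,u)}\log|u|,$$
where $u$ ranges over the proper ancestors of $v$ and distance is in coalescent units.
Let $c_0=10^{-4}$.

\begin{prop}\label{prop:lost}
Suppose $q^{n-6}\le c_0pq$, and let $V$ be a clade of one of the following types.
\begin{enumerate}
\item[(I)] $V=(((b,b'),a),c)$. Let $f$ be the edge above $\{a,b,b'\}$, and put $\delta=c_0pq$.
\item[(II)] $V=((a,(c,c')),(b,b'))$, the edge above $\{c,c'\}$ has length in $[1/2,1]$, and $q\le c_0$. Let $f$ be the edge above $\{a,c,c'\}$, and put $\delta=c_0$.
\end{enumerate}
Suppose the edges above $\{b,b'\}$ and above $V$ have length at least $\log(1/\delta)$, and $f$ has length $\epsilon\le q\delta/(1+\Lambda(V))$.
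Then every limit tree loses the edge above $V$ or an edge inside $V$.
\end{prop}

\begin{proof}
We apply Lemma \ref{lem:blocks} to the four blocks around $f$, with their true resolution.
In type (I), each side of $f$ has a block with one taxon, so condition (ii) is vacuous.
In type (II), it concerns only the blocks $\{b,b'\}$ and $X\setminus V$, and follows from \eqref{eq:S}.
By the symmetry of cherries, it remains to prove $W(m)<0$ for the true pairing $m$ of $F=\{a,b,c,x\}$, for each $x\notin V$.

We first bound $\EE[J;\cC]$.
Here $\cC$ is an event in the edge $f$, of probability at most $\epsilon$.
Let $y=c$ in type (I) and $y=b$ in type (II).
On $\cC$, the number $J$ is at most the number of nodes between $a$ and $y$ in $\cG$.
At most four of these nodes arise inside $V$ or in the edge above it.
Given $\cC$, the lineages of $a$ and $y$ are still distinct at a proper ancestor $u$ of $v$ with probability $e^{-\operatorname{dist}(v,u)}$.
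If they are, the expected number of coalescences involving them in the population above $u$ is at most $2\sum_{i=2}^{|u|}2/i\le4\log|u|$.
Hence
$$2\EE[J;\cC]\le8\epsilon(1+\Lambda(V))\le8q\delta .$$

Next we compare $\EE[Y\omega_m]$ with its value $\EE^*[Y\omega_m]$ in an ideal model, in which $f$ has length $0$, the edges above $\{b,b'\}$ and $V$ are infinite, and $x$ is not exposed.
The two models can be coupled to give the same value of $Y\omega_m$ unless a coalescence occurs in $f$, or more than one lineage leaves one of the two long edges, or all taxa outside $V\cup\{x\}$ are deleted.
These events have total probability at most $3\epsilon+\delta+3\delta+q^{n-6}\le8\delta$.
Since $-2q\le Y\omega_m\le4q$, equation \eqref{eq:W} gives
\begin{equation}\label{eq:ideal}
W(m)\le56q\delta-\EE^*[Y\omega_m].
\end{equation}

In type (I) we have $m=ab|cx$.
In the ideal model three lineages enter the edge above $V$, so $J=1$ and the pairing is uniform.
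The taxa $a$ and $c$ are exposed, and $b$ is exposed exactly when $b'$ is deleted.
Thus $\EE^*[N_1\omega_m]=0$ and
$$\EE^*[N_2\omega_m]=\frac q3-\frac12\Big(\frac13+\frac q3\Big)=-\frac p6 .$$
By \eqref{eq:ideal}, $W(m)\le pq^2(56c_0-1/6)<0$.

In type (II) we have $m=ac|bx$.
Condition first on $b'$ and $c'$ being retained, so that $b$ is not exposed.
If $c$ and $c'$ coalesce in the edge above them, then $N_1=1$ and the pairing is uniform, which contributes nothing to the mean of $N_1\omega_m$.
Otherwise, with probability at least $1/e$, four lineages enter the edge above $V$.
Each of $a,c$ is then exposed unless it forms a cherry with $c'$.
Each rooted caterpillar on four lineages has probability $1/18$, and each balanced tree has probability $2/18$.
So in this case $N_1I_m$ has mean $2/3-2/18$, while $N_1I_{m'}$ and $N_1I_{m''}$ have mean $2/3-3/18$, and $N_1\omega_m$ has mean $1/18$.

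Removing the conditioning changes the mean of $qN_1\omega_m$ by at most $6q\cdot2q$, and the term $q^2N_2\omega_m$ is at most $2q^2$.
Therefore $\EE^*[Y\omega_m]\ge q/(18e)-14q^2$.
By \eqref{eq:ideal}, $W(m)\le q\big(70c_0-1/(18e)\big)<0$.
\end{proof}

\subsection{Counting}

\begin{lem}\label{lem:count}
For any $\lambda_0$ and $R\ge1$ there are $c_1,M>0$ with the following property.
Let $\lambda\le\lambda_0$.
Fix a rooted binary shape with four or five leaves, and an interval $I_f\subseteq[0,R]$ for each of its internal edges $f$.
With probability tending to $1$, the Yule tree has at least $c_1n\prod_f|I_f|$ clades $V$ of this shape whose edge lengths satisfy $\lambda t_f\in I_f$, whose parent edge has length at least $R/\lambda$, and for which $\Lambda(V)\le M$.
\end{lem}

\begin{proof}
Multiply all times by $\lambda$, so that the tree has rate $1$ and age $\tau'=\lambda\tau$.
Let $\hgt(u)$ be the rescaled time from $u$ to the present, and put $\gamma=1/\lambda_0$.
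We first bound
$$\Sigma=\sum_u|u|\log|u|\;e^{-\gamma\hgt(u)} .$$
Nodes occur at height $s$ with intensity $e^{\tau'-s}$.
The size $Z$ of such a node is the sum of two independent geometric variables of mean $e^s$.
By Jensen's inequality,
$$\EE[Z\log Z]\le\EE Z\cdot\log(\EE Z^2/\EE Z)\le2e^s(s+\log3).$$
So the nodes above height $s_0$ contribute at most $e^{\tau'}\rho(s_0)$ to $\EE\Sigma$, where $\rho(s_0)=\int_{s_0}^\infty2(s+\log3)e^{-\gamma s}\,ds$.
For any $\xi>0$, their contribution exceeds $n$ with probability at most $\xi+\rho(s_0)/\xi+o(1)$, by Markov's inequality.
The other nodes lie in $(1+o(1))ne^{-s_0}$ independent subtrees of age $s_0$, each contributing at most $e^{s_0}\rho(0)$ on average.
Apply the law of large numbers to these, and then let $s_0\to\infty$ and $\xi\to0$.
This shows that $\Sigma\le C_1n$ with probability tending to $1$, where $C_1=\rho(0)+2$.

Now cut the tree at height $h=4R+1$, and put $\pi=e^{-2h}(1-e^{-h})^4$.
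By the law of large numbers, at least $(\pi-o(1))n$ of the subtrees below the cut have the required number of leaves.
For each of them, let $\Lambda'$ be the sum of $e^{-\gamma\hgt(u)}\log|u|$ over its ancestors $u$ above the cut.
The values $\Lambda'$ add up to at most $\Sigma$.
So with probability tending to $1$, at least $\pi n/2$ of these subtrees have $\Lambda'\le3C_1/\pi$, and hence $\Lambda\le M:=3C_1e^{\gamma h}/\pi$.

Condition on the tree above the cut and on the sizes of all subtrees below it.
This determines the values $\Lambda'$ and leaves the subtrees independent.
For a Yule tree of age $h$, a given shape with at most five leaves and given node heights has density at least $e^{-5h}$.
So each subtree of the right size has probability at least $e^{-5h}\prod_f|I_f|$ of having the required shape and internal edge lengths, with its first split at a height in $[3R,3R+1]$.
Its parent edge then has rescaled length at least $R$.
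The law of large numbers gives the result with $c_1=\pi e^{-5h}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:yule}]
{\em Lower bound.}
The condition $q^{n-6}\le c_0pq$ holds for large $n$.
Distinct clades of equal size are disjoint, so for $n>10$ the clades of one type in Proposition \ref{prop:lost} account for distinct lost splits.

Suppose first that $q\ge\min(\lambda,c_0)$.
Then $\lambda\log(1/(c_0pq))\le R-1$ for some $R\ge\lambda_0$ depending only on $\lambda_0$ and $q_0$.
Apply Lemma \ref{lem:count} to type (I), with the interval $[R-1,R]$ for the edge above $\{b,b'\}$ and $[0,\lambda c_0pq^2/(1+M)]$ for $f$.
The number of lost edges is at least a constant times $\lambda q^2n$.
This suffices, because $\lambda/q$ is bounded in this case.

Suppose instead that $q<\min(\lambda,c_0)$.
Take $R=1+\lambda_0\log(1/c_0)$ and use type (II), with the intervals $[R-1,R]$ for the edge above $\{b,b'\}$, $[\lambda/2,\lambda]$ for the edge above $\{c,c'\}$, and $[0,\lambda c_0q/(1+M)]$ for $f$.
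The number of lost edges is at least a constant times $\lambda^2qn$, which suffices because $q<\lambda$.

{\em Upper bound.}
Run the Yule process forever, so that each species has an independent exponential lifetime of rate $\lambda$, after which it is replaced by two children.
The length of an internal edge of $\sigma$ is the lifetime of its species.
The {\em family} of a species consists of it and its two children.
Any two adjacent edges of $\sigma$ lie in the family of one of the $2n-1$ species born by time $\tau$.

Let $q\le1/200$.
By Proposition \ref{prop:kept}(b), a lost edge not incident to the root has $1-e^{-t}\le8q^2$ or $1-e^{-t}\le96qe^{-t'}$.
Both bounds are at most $1/2$, so $t\le16q^2$ or $t\le192qe^{-t'}$.
Flag a family if one of its lifetimes is at most $16q^2$, or if two of its lifetimes $t,t'$ satisfy $t\le192qe^{-t'}$.
Since $\EE e^{-t'}\le\lambda$, a family is flagged with probability at most
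$$\pi_0=16\lambda q^2+1152\lambda^2q .$$
The families of the species of even generation are disjoint, and listed in order of birth they form an {\em i.i.d.}\ sequence.
The same holds for odd generations.
By the strong law of large numbers, at most $(2\pi_0+o(1))n$ of the $2n-1$ families are flagged, so at most $(6\pi_0+o(1))n$ edges are lost.

For $1/200<q\le q_0$, flag instead the families having a lifetime at most $\log(1+9q/p^2)$, and use Proposition \ref{prop:kept}(a).
The number of lost edges is at most a constant times $\lambda n$, and hence at most a constant times $\lambda q^2n$.
\end{proof}

Thus for every speciation rate and every positive deletion rate, both methods are positively misleading on almost all large Yule trees.
The proof of Lemma \ref{lem:blocks} uses only one nearest neighbor interchange, so the lower bound also holds for any BME heuristic whose output is locally optimal under such moves.

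\section{The arbitrary backbone}

We now ask which wrong trees can occur.
For a tree $T$ on $\{1,\dots,k\}$, let $T^*$ be obtained by replacing each leaf $i$ with a fully balanced rooted clade $C_i$ on $2^k$ taxa.
We call $T$ the backbone of $T^*$.

\begin{thm}\label{thm:any}
Let $q\in(0,1)$ and $k\ge4$.
Let $T$ be any rooted binary tree and $U$ any unrooted binary tree on $\{1,\dots,k\}$.
There are positive finite edge lengths on the species tree $T^*$ for which $D$ is exactly additive on $U^*$, with positive weights on all edges.
The edges in and above the clades $C_i$ can all be taken longer than any given bound.
\end{thm}

The proof shows that when the backbone has length zero, the distances between clades are inner products of functions attached to the clades, up to sign and terms $h_i+h_j$.
These functions can be moved in enough independent directions to produce any pattern of inner products.

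As in \cite{rnw}, let $E_K$ be the expected internode distance between two of $K\ge2$ lineages that coalesce in a single population of infinite duration.
The mean distance for rooted Yule trees is computed in \cite{steel}; we need the following integral form of its unrooted counterpart.

\begin{lem}\label{lem:integral}
For all $K\ge2$,
$$E_K=\int_0^1(1-s^{K-2})\,w(s)\,ds,\qquad w(s)=\frac23+4\sum_{j\ge3}\Big(1-\frac2j\Big)s^j .$$
In particular, $0<w(s)\le4/(1-s)$ on $[0,1)$.
\end{lem}

\begin{proof}
We have $E_2=0$, and conditioning on the first coalescence gives
$E_{K+1}=E_K+(2K-1-E_K)/\binom{K+1}2$.
With $H_K$ the harmonic number, the solution is
$$E_K=4H_K+8\,\frac{H_K-1}{K-1}-\frac{2}{3(K-1)}-\frac{28}3 .$$
Substitute $1/(K-1)=\int_0^1s^{K-2}\,ds$ and
$$H_K=\int_0^1\frac{1-s^K}{1-s}\,ds,\qquad \frac{H_K-1}{K-1}=-\int_0^1s^{K-2}\big(s+\log(1-s)\big)\,ds,$$
and subtract the value at $K=2$.
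This gives the formula with $w(s)=2/3+4s^2/(1-s)+8(s+\log(1-s))$, which has the stated series.
\end{proof}

In a balanced clade on $2^k$ taxa, give the edge above every subclade of $2^j$ taxa the same length $t_j$, for $1\le j\le k$.
Put $x_j=e^{-t_j}$ and $x=(x_1,\dots,x_k)$.
Pendant lengths do not affect gene tree topologies, and may be chosen to make the species tree ultrametric.
Let $G_x(s)$ be the generating function of the number of lineages of retained taxa that leave the edge above the clade.
Let $G_x^+(s)$ be the same function conditional on one given taxon being retained, and put
$$\varphi_x(s)=\frac{G_x^+(s)}{s\,G_x(s)} .$$
Since $G_x^+(0)=0$ and $G_x(0)=q^{2^k}$, this function is smooth on $[0,1]$, and $\varphi_x(1)=1$.

\begin{lem}\label{lem:rank}
There are points $x\in(0,1)^k$ arbitrarily close to $0$ at which the $k$ functions $\partial\varphi_x/\partial x_j$ are linearly independent.
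\end{lem}

\begin{proof}
An edge of length $t$ acts on generating functions by the operator
$$P_t=\exp\big(\tfrac t2\,s(1-s)\,\partial_s^2\big).$$
It does not raise degrees, and its matrix entries are polynomials in $e^{-t}$.
The pair $(G_x,G_x^+)$ is obtained from $(q+ps,\,s)$ by applying
$$(G,G^+)\mapsto\big(P_{t_j}(G^2),\,P_{t_j}(G^+G)\big)$$
for $j=1,\dots,k$.
Let $\Phi(x)$ be the Taylor series of $G_x^+/G_x$ modulo $s^N$, where $N=2^{k+1}+1$.
As $G_x(0)$ is a nonzero constant, $\Phi$ is a polynomial map from $\mathbb C^k$ to $\mathbb C^N$.

For $0\le r\le k$, let $\mathcal V_r$ be the Zariski closure of the image of the subspace $x_1=\dots=x_{k-r}=0$.
These varieties are irreducible and nested.
We claim that they are distinct.
On the subspace defining $\mathcal V_r$, both $G_x$ and $G_x^+$ have degree at most $2^r$.
So every $\Phi\in\mathcal V_r$ satisfies the closed rank condition
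\begin{equation}\label{eq:pade}
A\Phi\equiv B\pmod{s^N}\quad\text{for some polynomials $(A,B)\ne(0,0)$ of degree $\le2^r$.}
\end{equation}

For $r<k$, consider the point of $\mathcal V_{r+1}$ given by $x_j=0$ for $j<k-r$, $x_j=1$ for $k-r\le j<k$, and $x_k=e^{-t}$.
Put $d=2^{r+1}$, $q_*=q^{2^{k-r-1}}$ and $g(s)=q_*+(1-q_*)s$.
Then
$$G_x=P_t(g^d),\qquad G_x^+=P_t(sg^{d-1}).$$
Let $s_0<0$ be the root of $g$, put $\kappa=-s_0(1-s_0)>0$, and substitute $s=s_0+\sqrt t\,z$.
As $t\to0$, the operator $P_t$ tends to $\exp(-\kappa\partial_z^2/2)$ on polynomials in $z$ of degree at most $d$.
So suitable nonzero multiples of $G_x$ and $G_x^+$ tend to $\mathcal H_d$ and $\mathcal H_{d-1}$, where $\mathcal H_i=\exp(-\kappa\partial_z^2/2)z^i$.
These are scaled Hermite polynomials, and the recurrence $\mathcal H_{i+1}=z\mathcal H_i-\kappa i\mathcal H_{i-1}$ shows that consecutive ones have no common root.
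Hence, for small $t>0$, $G_x$ has degree $d$ and is coprime to $G_x^+$.

If \eqref{eq:pade} held at this point, then $AG_x^+=BG_x$, since both sides have degree less than $N$.
Then $G_x$ would divide $A$, forcing $A=B=0$.
This proves the claim, and so $\dim\mathcal V_k=k$.
Some $k\times k$ minor of the Jacobian of $\Phi$ is therefore a nonzero polynomial, and it cannot vanish on an open subset of $\mathbb R^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Give the clade $C_i$ the parameter vector $x^i$, and give each internal edge of $T$ length $\epsilon$.
The matrix $D$ is continuous in these parameters, including at $x^i=0$ and $\epsilon=0$.
By symmetry, $D$ takes a single value $D_\epsilon(i,j)$ between $C_i$ and $C_j$.
It also takes a single value $u_i(l)$ on the pairs of $C_i$ whose smallest common subclade has $2^l$ taxa.

{\em Step 1: the base point.}
Suppose all $x^i=0$ and $\epsilon=0$, and put $p_j=1-q^{2^j}$.
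Counting the subtrees along a path shows that the common value of the $u_i(l)$ is
$$u(l)=2\sum_{j=0}^{l-2}p_j+1-q^{\,n-2^l},\qquad 1\le l\le k .$$
The distance $u(k+1)$ between different clades is at least the same expression with $l=k+1$.
Hence $u(1)>0$ and $u(l+1)-u(l)\ge2p_{l-1}-p_l=p_{l-1}^2>0$ for $1\le l\le k$.
Choose a point $x^0$ as in Lemma \ref{lem:rank}, so close to $0$ that its edges exceed the given bound and
\begin{equation}\label{eq:increasing}
0<u(1)<\dots<u(k+1)
\end{equation}
still holds when all $x^i=x^0$ and $\epsilon=0$.

{\em Step 2: inner products.}
Let $\epsilon=0$, and condition on one taxon of $C_i$ and one of $C_j$ being retained.
The nodes between them that arise below the root population contribute a term depending on $i$ plus a term depending on $j$.
If $K$ lineages enter the root population, then $K-2$ has generating function $\varphi_{x^i}\varphi_{x^j}\Gamma$, where $\Gamma=\prod_{l=1}^kG_{x^l}$.
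Write $\varphi_{x^i}=\varphi_{x^0}+\psi_i$.
Expanding the product in Lemma \ref{lem:integral} gives numbers $h_i$, depending on the parameters, such that
\begin{equation}\label{eq:gram}
D_0(i,j)=h_i+h_j-\int_0^1\psi_i\psi_j\,\Gamma w\,ds\qquad(i\ne j).
\end{equation}
All integrals in this expansion converge, because $\psi_i$ and $1-\varphi_{x^0}^2\Gamma$ are smooth and vanish at $s=1$.

For $v\in\mathbb R^k$, let $\partial_v\varphi$ be the derivative of $\varphi_x$ at $x^0$ in direction $v$.
By Lemma \ref{lem:rank} and the positivity of $w$,
$$\langle v,v'\rangle=\int_0^1(\partial_v\varphi)(\partial_{v'}\varphi)\,G_{x^0}^k\,w\,ds$$
is an inner product on $\mathbb R^k$.
If $x^i=x^0+\delta v_i$ for all $i$, then $\delta^{-2}$ times the integral in \eqref{eq:gram} tends to $\langle v_i,v_j\rangle$ as $\delta\to0$, uniformly for bounded $v_1,\dots,v_k$.

{\em Step 3: reaching the target exactly.}
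Let $M(i,j)$ be the number of internal edges between $i$ and $j$ in $U$.
Let $\mathcal B$ be the cube of symmetric matrices $M'$ with zero diagonal whose entries differ from those of $M$ by at most $1$.
Fix $\rho$ so large that $\rho I-M'$ is positive definite for all $M'\in\mathcal B$.
Let $v_i(M')$ be the vector whose coordinates in a fixed orthonormal basis form the $i$th column of $(\rho I-M')^{1/2}$.
These vectors depend continuously on $M'$, and $\langle v_i,v_j\rangle=-M'(i,j)$ for $i\ne j$.

With $x^i=x^0+\delta v_i(M')$, define a symmetric matrix $\Psi(M')$ with zero diagonal by
$$\Psi(M')(i,j)=\delta^{-2}\Big(D_\epsilon(i,j)-D_0(i,j)-\int_0^1\psi_i\psi_j\,\Gamma w\,ds\Big).$$
The map $\Psi$ is continuous.
If we choose first $\delta>0$ and then $\epsilon>0$ small enough, every entry of $\Psi(M')-M'$ has absolute value at most $1$ throughout $\mathcal B$.
Then $M'\mapsto M+M'-\Psi(M')$ maps $\mathcal B$ into itself, and has a fixed point by Brouwer's theorem.
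At that point $\Psi(M')=M$, so by \eqref{eq:gram},
$$D_\epsilon(i,j)=h_i+h_j+\delta^2M(i,j)\qquad(i\ne j).$$

{\em Step 4: the edge weights.}
Give each internal edge of $U$ weight $\delta^2$.
In $C_i$, give each pendant edge weight $u_i(1)/2$, and give the edge above each subclade of $2^l$ taxa weight $(u_i(l+1)-u_i(l))/2$, for $1\le l<k$.
Give the edge above $C_i$ weight $h_i-u_i(k)/2$.
The path lengths in $U^*$ are then exactly $D$.
As $\delta,\epsilon\to0$ we have $u_i(l)\to u(l)$ and $h_i+h_j\to u(k+1)$ for all $i\ne j$, so $h_i\to u(k+1)/2$.
By \eqref{eq:increasing}, all weights are positive when $\delta$ and $\epsilon$ are small enough.
\end{proof}

By Lemma \ref{lem:split} with $\eta=0$, the only limit tree is $U^*$.
More generally, any distance method that returns the right tree near each binary additive matrix converges to $U^*$, and does so on an open set of edge lengths for $T^*$.
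Since a random $U$ disagrees with $T$ on two thirds of the quartets on average, the limit can be wrong on a fraction $2/3-o(1)$ of all quartets as $k\to\infty$.
This holds however small $q$ is, and although all the clades have the same size and shape.

\section{Conclusions}

Under {\em i.i.d.}\ taxon deletion, the inconsistency of NJst and ASTRID found in \cite{rnw} is the usual situation: on a large Yule tree, a positive fraction of the branches is never recovered.
That fraction has order $\lambda q^2+\lambda^2q$, so it is of third order when ILS and missing data are both limited, which is compatible with the good performance seen in simulations.
The errors are confined to short branches (Proposition \ref{prop:kept}), but in a rapid radiation they can produce any resolution.
Even a perfect fit of the distance matrix to a tree is therefore no guarantee that the resolution is correct.

These results have limits.
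They concern infinitely many true gene trees, and the constants in Theorem \ref{thm:yule} are too crude to predict the error on a particular dataset.
Theorem \ref{thm:any} uses $k2^k$ taxa and a very short backbone.
It remains open to find the exact limiting error rate, to decide whether polynomially many taxa suffice for exact imitation, and to compare the bias studied here with the effect of gene tree estimation error.

\begin{thebibliography}{99}

\bibitem{aldous} D. Aldous. Asymptotic fringe distributions for general families of random trees. {\em Ann. Appl. Probab.} 1:228--266, 1991.

\bibitem{adr} E. S. Allman, J. H. Degnan, and J. A. Rhodes. Species tree inference from gene splits by unrooted STAR methods. {\em IEEE/ACM Trans. Comput. Biol. Bioinform.} 15:337--342, 2018.

\bibitem{atteson} K. Atteson. The performance of neighbor-joining methods of phylogenetic reconstruction. {\em Algorithmica} 25:251--278, 1999.

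\bibitem{bm} M. Bordewich and R. Mihaescu. Accuracy guarantees for phylogeny reconstruction algorithms based on balanced minimum evolution. {\em IEEE/ACM Trans. Comput. Biol. Bioinform.} 10:576--583, 2013.

\bibitem{desper} R. Desper and O. Gascuel. Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle. {\em J. Comput. Biol.} 9:687--705, 2002.

\bibitem{kingman} J. F. C. Kingman. The coalescent. {\em Stochastic Process. Appl.} 13:235--248, 1982.

\bibitem{kreidl} M. Kreidl. Note on expected internode distances for gene trees in species trees. arXiv:1108.5154, 2011.

\bibitem{fastme} V. Lefort, R. Desper, and O. Gascuel. FastME 2.0: a comprehensive, accurate, and fast distance-based phylogeny inference program. {\em Mol. Biol. Evol.} 32:2798--2800, 2015.

\bibitem{njst} L. Liu and L. Yu. Estimating species trees from unrooted gene trees. {\em Syst. Biol.} 60:661--667, 2011.

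\bibitem{maddison} W. P. Maddison. Gene trees in species trees. {\em Syst. Biol.} 46:523--536, 1997.

\bibitem{matsen} F. A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. {\em Syst. Biol.} 56:767--775, 2007.

\bibitem{mlp} R. Mihaescu, D. Levy, and L. Pachter. Why neighbor-joining works. {\em Algorithmica} 54:1--24, 2009.

\bibitem{astral} S. Mirarab, R. Reaz, M. S. Bayzid, T. Zimmermann, M. S. Swenson, and T. Warnow. ASTRAL: genome-scale coalescent-based species tree estimation. {\em Bioinformatics} 30:i541--i548, 2014.

\bibitem{molloy} E. K. Molloy and T. Warnow. To include or not to include: the impact of gene filtering on species tree estimation methods. {\em Syst. Biol.} 67:285--303, 2018.

\bibitem{asteroid} B. Morel, T. A. Williams, and A. Stamatakis. Asteroid: a new algorithm to infer species trees from gene trees under high proportions of missing data. {\em Bioinformatics} 39:btac832, 2023.

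\bibitem{nute} M. Nute, J. Chou, E. K. Molloy, and T. Warnow. The performance of coalescent-based species tree estimation methods under models of missing data. {\em BMC Genomics} 19(Suppl 5):286, 2018.

\bibitem{rannala} B. Rannala and Z. Yang. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. {\em Genetics} 164:1645--1656, 2003.

\bibitem{qdc} J. A. Rhodes. Topological metrizations of trees, and new quartet methods of tree inference. {\em IEEE/ACM Trans. Comput. Biol. Bioinform.} 17:2107--2118, 2020.

\bibitem{rnw} J. A. Rhodes, M. G. Nute, and T. Warnow. NJst and ASTRID are not statistically consistent under a random model of missing data. arXiv:2001.07844, 2020.

\bibitem{nj} N. Saitou and M. Nei. The neighbor-joining method: a new method for reconstructing phylogenetic trees. {\em Mol. Biol. Evol.} 4:406--425, 1987.

\bibitem{semple} C. Semple and M. Steel. Cyclic permutations and evolutionary trees. {\em Adv. Appl. Math.} 32:669--680, 2004.

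\bibitem{steel} M. Steel and A. McKenzie. Properties of phylogenetic trees generated by Yule-type speciation models. {\em Math. Biosci.} 170:91--112, 2001.

\bibitem{astrid} P. Vachaspati and T. Warnow. ASTRID: Accurate Species TRees from Internode Distances. {\em BMC Genomics} 16(Suppl 10):S3, 2015.

\end{thebibliography}

\end{document}
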